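\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{assum}[thm]{Assumption}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exmp}[thm]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\ty}{\tilde y}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\diag}{diag}

\title{One Non-Lipschitz Agent Suffices for Finite-time Consensus of Multi-dimensional Agents on Undirected Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

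\begin{document}
\maketitle

\begin{abstract}
Finite-time consensus is studied for single-integrator agents in $\R^k$ on a fixed connected undirected graph, where each agent applies a memoryless, time-invariant law to the weighted sum of its relative states. For signum protocols it is known that at most one agent may use a Lipschitz law. It is shown here that, for $k\geq2$, all agents but one may be linear. More precisely, if some agents have prescribed linear laws with positive scalar gains, then the others can bring every solution to static consensus in finite time if and only if the linear agents are controllable from them. Only one law has to be nonlinear. It is continuous, and linear outside an arbitrarily small ball. With three or more agents, no such law exists for $k=1$, and none is direction preserving. The design uses exact knowledge of the network, and its settling time, although finite for every solution, is not uniformly bounded on bounded sets.
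\end{abstract}

\section{Introduction}

Consensus protocols steer a group of agents to a common state using only measurements relative to neighbors. The standard linear protocol does so asymptotically \cite{OFM}, and no protocol with Lipschitz laws can do so in finite time. Finite-time agreement therefore needs non-Lipschitz feedback somewhere in the network. This paper asks at how many agents it is needed.

Memoryless, time-invariant finite-time protocols are mainly of two kinds. The continuous ones use fractional powers, e.g., \cite{HHB,WX}, and the discontinuous ones use signum functions, e.g., \cite{CLX,Cortes}. These designs place a non-Lipschitz term at every agent. Wei, Besselink, Wu, Sandberg and Johansson \cite{Wei} considered mixed networks of multi-dimensional agents, some using a signum function and the others a Lipschitz function. They showed that finite-time consensus is lost as soon as two agents are Lipschitz. The signum agents can then slide on the set where their own measurements vanish, while the disagreement that they do not see decays only asymptotically. The same obstacle appears in \cite{MPZ} for a class of Lur'e systems, whose state is finite-time stable if and only if the output matrix is invertible.

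The known ways of dealing with unmeasured states add a resource to the controller. Examples are stored past measurements \cite{SH}, dynamic time-varying feedback \cite{Coron}, periodic gains \cite{AW} and hybrid logic \cite{Artstein}. Pinning by a single controller \cite{CLL} has also been studied in finite time \cite{Pin}; in that setting one counts the nodes that receive an external reference. In the present paper there is no reference, memory, delay or clock, and the protocols have exactly the general form used in \cite{Wei}.

Our contributions are the following. First, for agents of dimension $k\geq2$ on any connected undirected graph with $n$ nodes, we reduce the number of non-Lipschitz agents from $n-1$ to one, which is optimal. This agent can be chosen freely, and the others are linear with suitable positive gains. Second, when some linear laws are prescribed and $k\geq2$, we prove that finite-time consensus is achievable exactly under the leader--follower controllability condition of \cite{Tanner,RJME}. The number of Lipschitz agents is thus not an obstruction in itself. Third, for $n\geq3$ we show that one nonlinear agent never suffices if $k=1$ or if its law is direction preserving.

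The main step is a finite-time stabilization result for continuous static output feedback, for a class of linear systems with $k\geq 2$ outputs and arbitrarily many unmeasured states. We are not aware of an earlier result of this kind. Its proof borrows the classical dead-beat observer gain and the idea of running an automaton inside an ordinary differential equation \cite{Branicky}. The difficulty is that the automaton has no state variable of its own and cannot be initialized, and yet every solution must converge. The result is an existence theorem: the law depends on the exact network, and the settling time is not uniformly bounded (Remark~\ref{rem:limits}).

Section~\ref{s:prelim} collects background material and Section~\ref{s:problem} states the problem. The results are proved in Section~\ref{s:main}, with the main one in Theorem~\ref{th:main}. Section~\ref{s:concl} concludes.

\textbf{Notation.} The Euclidean and maximum norms are $|\cdot|$ and $|\cdot|_\infty$, except that $|z|=\max_j|z_j|$ for a tuple $z=(z_1,\dots,z_N)$ of vectors in $\R^k$. The canonical basis vectors are $e_i$, the vector of ones is $\one$, and $\angle(a,b)$ is the angle between two nonzero vectors. For $s\in\R$ we write $s^\pm=\max\{\pm s,0\}$ and $\sat(s)=\max\{-1,\min\{s,1\}\}$.

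\section{Preliminaries}\label{s:prelim}

We consider a connected undirected graph with node set $\calI=\{1,\dots,n\}$, $n\geq2$, and weights $a_{ij}=a_{ji}\geq0$, $a_{ii}=0$. The degrees are $d_i=\sum_ja_{ij}$ and the Laplacian is $L=\diag(d_i)-[a_{ij}]$. Every proper principal submatrix of $L$ is positive definite. If $D$ is diagonal and positive definite, then all entries of $(L+D)^{-1}$ are positive.

For a measurable, locally bounded map $f$, the Filippov set-valued map is denoted by $\calF[f]$, and a Filippov solution of $\dot x=f(x)$ is a solution of $\dot x\in\calF[f](x)$ \cite{Filippov}. The map $\calF[f]$ is upper semicontinuous with nonempty compact convex values. Its formation commutes with adding a continuous map and with precomposing by a surjective linear map \cite{PS}. For continuous $f$, the Filippov solutions are the classical ones.

We use the viability theorem and Levinson's theorem in the following forms.

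\begin{lem}[{\cite[Ch.~4]{AC}}]\label{lem:viab}
Let $K$ be closed and convex, and suppose that $\calF[f](x)$ meets the tangent cone of $K$ at every $x\in K$. Then from every point of $K$ there starts a maximal Filippov solution that remains in $K$.
\end{lem}

\begin{lem}[{\cite[Ch.~1]{Eastham}}]\label{lem:lev}
Let $D$ be a real diagonal matrix and let $\Xi(t)$ be continuous and integrable on $[t_0,\infty)$. Then every nonzero solution of $\dot z=(D+\Xi(t))z$ has the form $z(t)=e^{\theta t}(z^\infty+o(1))$ as $t\to\infty$, where $Dz^\infty=\theta z^\infty$ and $z^\infty\neq0$.
\end{lem}

\section{Problem formulation}\label{s:problem}

The agents have states $x_i\in\R^k$ and dynamics
\begin{equation}\label{e:sys}
\dot x_i=f_i\Big(\sum_{j=1}^na_{ij}(x_j-x_i)\Big),\qquad i\in\calI,
\end{equation}
where the laws $f_i:\R^k\to\R^k$ are measurable and locally bounded. Let $\calC=\{\one\otimes\bar x\mid\bar x\in\R^k\}$. Following \cite{Wei}, we say that \eqref{e:sys} achieves \emph{finite-time consensus} if every maximal Filippov solution is defined on $[0,\infty)$ and equals a constant vector in $\calC$ from some finite time on. This time may depend on the solution.

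\begin{assum}\label{ass}
For a possibly empty set $\calI_c\subsetneq\calI$, the laws $f_i(y)=g_iy$ with $g_i>0$, $i\in\calI_c$, are prescribed. The laws of the agents in $\calI_d=\calI\setminus\calI_c$ are free. An arbitrarily chosen free agent has index $1$.
\end{assum}

\textbf{Aim.} Determine when the free laws can be chosen so that \eqref{e:sys} achieves finite-time consensus, and how many of them must be non-Lipschitz.

\medskip
A nonzero vector $\xi\in\R^n$ is called a \emph{hidden mode} for $\calI_d$ if, for some $\theta>0$,
\begin{equation}\label{e:hidden}
\xi_i=(L\xi)_i=0\quad(i\in\calI_d),\qquad g_i(L\xi)_i=\theta\xi_i\quad(i\in\calI_c).
\end{equation}
There is none if $\calI_c=\varnothing$. Otherwise, partition $L$ according to $\calI_c,\calI_d$ and let $G=\diag(g_i)_{i\in\calI_c}$. By the Popov--Belevitch--Hautus test, there is no hidden mode if and only if $(GL_{cc},GL_{cd})$ is controllable, that is, the linear agents are controllable with the states of the free agents as inputs.

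\section{Main results}\label{s:main}

We begin by reducing the problem to one free agent. The first lemma is a symmetric version of the single-channel reduction of Corfmat and Morse \cite{CM}.

\begin{lem}\label{lem:single}
If there is no hidden mode for $\calI_d$, then the agents in $\calI_d\setminus\{1\}$ can be given linear laws with gains $g_i>0$ so that there is no hidden mode for $\{1\}$.
\end{lem}

\begin{proof}
Let $T=\diag(t_i)$, where $t_i=1/g_i$ for $i\in\calI_c$ and $t_i$ is an indeterminate for $i\in\calI_d$. Write $P=\det(L+sT)=P_0+st_1P_1$ with $P_0,P_1$ free of $t_1$. Here $P_1$ is the minor obtained by deleting the first row and column, so for positive $t_i$ its roots in $s$ are real and negative. A hidden mode for $\{1\}$ is a null vector of $L-\theta T$ for every $t_1$, and so gives a common root of $P_0$ and $P_1$.

Suppose that this happens for all positive gains. Then the resultant of $P_0$ and $P_1$ with respect to $s$ vanishes identically, so they have a common factor $F$ of positive degree in $s$. Clearly $F$ is free of $t_1$. If $F$ involved some other $t_i$, then $P/F$ would be free of $t_i$, because $P$ is affine in $t_i$. For $s>0$ and positive $T$ this would give
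\[
0=\partial_{t_1}\partial_{t_i}\log P=-s^2\big[(L+sT)^{-1}\big]_{1i}^2,
\]
which is false. Hence $F$ depends on $s$ only, and it has a root $s_0<0$. The matrix $L+s_0T$ is then singular for all complex values of the indeterminates. Set them all equal to $\sqrt{-1}$ and take a null vector $\xi$. The imaginary part of $\xi^*(L+s_0T)\xi=0$ shows that $\xi$ vanishes on $\calI_d$. Thus the real or imaginary part of $\xi$ is a hidden mode for $\calI_d$, a contradiction.
\end{proof}

Next we describe the network as seen by agent $1$, whose measurement is $y=\sum_ja_{1j}(x_j-x_1)$.

\begin{lem}\label{lem:normal}
Let $\calI_d=\{1\}$, suppose that there is no hidden mode, and put $N=n-2$. Then the differences $x_i-x_1$ admit linear coordinates $y,z_1,\dots,z_N\in\R^k$ in which
\begin{equation}\label{e:normal}
\dot y=\phi(y)+w,\qquad w=\sum_{j=1}^Nc_j(z_j-y),\qquad \dot z_j=\lambda_j(y-z_j).
\end{equation}
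Here $\phi(y)=-d_1f_1(y)-\gamma y$, the constants $\gamma,c_j,\lambda_j$ are positive, and the $\lambda_j$ are distinct.
\end{lem}

\begin{proof}
We treat each of the $k$ components in the same way. Let $\xi=L_{cc}^{1/2}(x_i-x_1)_{i\geq2}$, $Q=L_{cc}^{1/2}GL_{cc}^{1/2}$ and $b=L_{cc}^{1/2}\one$. Then
\[
\dot\xi=-Q\xi-b\,\dot x_1,\qquad y=b^\top\xi,\qquad|b|^2=d_1.
\]
Choose an orthonormal basis $u_1,\dots,u_N$ of $b^\perp$ with $u_j^\top Qu_l=0$ for $j\neq l$. Put $\lambda_j=u_j^\top Qu_j>0$ and $\beta_j=-u_j^\top Qb$. An eigenvector of $Q$ in $b^\perp$, multiplied by $L_{cc}^{-1/2}$, would give a hidden mode. Hence the $\beta_j$ are nonzero and the $\lambda_j$ are distinct. Now \eqref{e:normal} holds with
\[
z_j=\frac{d_1\lambda_j}{\beta_j}u_j^\top\xi,\qquad c_j=\frac{\beta_j^2}{d_1\lambda_j},\qquad \gamma=\frac1{d_1}\Big(b^\top Qb-\sum_j\frac{\beta_j^2}{\lambda_j}\Big).
\]
The last bracket is positive, being a Schur complement of a positive definite matrix.
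\end{proof}

Two obstructions can now be stated. The second applies to every scalar law, to every law with $f_1(y)$ parallel to $y$, and to the component-wise signum.

\begin{prop}\label{prop:neg}
Under Assumption~\ref{ass}, finite-time consensus fails in each of the following cases:
\begin{enumerate}
\item[(i)] there is a hidden mode for $\calI_d$;
\item[(ii)] $n\geq3$, $\calI_d=\{1\}$, and $\calF[f_1](se_1)$ meets the line $\R e_1$ for every $s>0$.
\end{enumerate}
\end{prop}

\begin{proof}
(i) By \eqref{e:hidden}, the vector $X=\sum_{i\in\calI_c}g_i^{-1}\xi_ix_i$ satisfies $\dot X=-\theta X$. It vanishes on $\calC$, because $\theta\sum_{i\in\calI_c}g_i^{-1}\xi_i=\one^\top L\xi=0$. So a solution with $X(0)\neq0$ never reaches $\calC$.

(ii) Suppose that finite-time consensus holds. Then $0\in\calF[f_1](0)$, and by (i) we may use \eqref{e:normal}. Let $K$ be the cone in which $y$ and all $z_j$ are nonnegative multiples of $e_1$. At a point of $K$, select an element of $\calF[\phi](y)\cap\R e_1$, taking $0$ if $y=0$. The resulting velocity lies in the tangent cone of $K$. Lemma~\ref{lem:viab} gives a maximal solution in $K$ with $z_1(0)=e_1$. It satisfies $|z_1(t)|\geq e^{-\lambda_1t}$, a contradiction.
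\end{proof}

The next two subsections construct a map $\phi$ that makes \eqref{e:normal} finite-time stable when $k\geq2$ and $N\geq1$. The agent has no memory, but it can move its own measurement $y$ quickly. The position of $y$ along a track winding into the origin will therefore serve as a program counter. The agent cannot measure $w$, but $w$ decides how long $y$ stays at places where $\phi$ is small, and these times act back on $z$.

After rescaling time we may assume that $\sum_jc_j=1$, so that $|w|\leq|y|+|z|$. The positive constants $c,C$, and those in $O(\cdot)$, do not depend on the parameters $h$ and $m$ used below.

\subsection{A program that reduces the unmeasured states}

In this subsection $y$ is regarded as the input of the filters $\dot z_j=\lambda_j(y-z_j)$, with output $w$ as in \eqref{e:normal}. Fix a basis $q_1,\dots,q_k$ of unit vectors, none of which lies on a coordinate axis. Let $0<\rho<1$. A \emph{program} is a list of $J$ instructions. The $l$-th instruction has a direction $\theta_l$ and the radius $R_l=2-l/(J+1)$, and it holds $y$ at a point $\pi_l$. There are three types:
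\begin{itemize}
\item $\mathsf{push}(\theta_l,T)$, with $\theta_l\in\{\pm q_i\}$ and $T\in[0,1]$, holds $y$ at $\pi_l=R_l\theta_l$ for the time $T$;
\item $\mathsf{wait}(T)$, with $\theta_l=e_1$ and $T\in[0,1]$, holds $y$ at $\pi_l=\rho R_l\theta_l$ for the time $T$;
\item $\mathsf{test}(\theta_l,\eta)$, with $\theta_l\in\{\pm e_i\}$ and $\eta\in[\rho,1]$, holds $y$ at $\pi_l=\rho R_l\theta_l$ until $\theta_l^\top w\leq\eta$.
\end{itemize}
The list of types and directions is called the \emph{pattern} of the program.

The instructions will be carried out only approximately. Put $\varepsilon=\rho^4$. An \emph{execution} is a trajectory of the filters over $J$ consecutive bounded time intervals, with $y=\pi_l$ on the $l$-th, that has the following properties.
\begin{enumerate}
\item[(E1)] A wait lasts at least $T/2-\varepsilon$. A test contains a time at which $\theta_l^\top w\leq\eta+\varepsilon$.
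\item[(E2)] Suppose that $|z|\leq1$ at the start of an instruction. If it is a push or a wait, its length differs from $T$ by at most $\varepsilon$. If it is a test, it contains no interval of length $\varepsilon$ on which $\theta_l^\top w\leq\eta-\varepsilon$.
\end{enumerate}

\begin{lem}\label{lem:program}
Let $B=3kN^2+7N$ and $p=4N+3B+1$. For all small $h>0$ there is a program with $\rho=h^p$, whose pattern does not depend on $h$, such that every execution ends with $|z|\leq\rho^3$. An execution that starts with $|z|\leq\rho$ lasts at most $Ch$.
\end{lem}

\begin{proof}
The program first waits until $z$ is small, and then reduces it by correction steps.

\emph{(1) Waiting part.} For each $i=1,\dots,k$, repeat $2^{N-1}$ times the instructions
\[
\mathsf{test}(e_i,12\rho),\quad\mathsf{test}(-e_i,12\rho),\quad\mathsf{wait}(h).
\]
Here $|y|\leq2\rho$. So $z_j(t)$ is within $2\rho$ of $e^{-\lambda_jt}z_j(0)$, and $e_i^\top w$ is within $4\rho$ of
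\[
W(t)=\sum_jc_je^{-\lambda_jt}e_i^\top z_j(0).
\]
By (E1) and the intermediate value theorem, each pair of tests contains a time at which $|W|\leq17\rho$. This gives $2^{N-1}$ such times, at least $h/3$ apart.

Suppose that $|W|\leq A$ at two times $t'$ and $t''\geq t'+h/3$. For fixed $\lambda>0$, the identity
\[
W(t'')-e^{-\lambda(t''-t')}W(t')=\int_{t'}^{t''}e^{-\lambda(t''-t)}(\dot W+\lambda W)\,dt
\]
gives a time in $[t',t'']$ at which $|\dot W+\lambda W|\leq CA/h$. Applied to disjoint consecutive pairs, this halves the number of times and keeps them $h/3$ apart. Fix $j$ and apply this step successively with $\lambda=\lambda_l$ for all $l\neq j$. Only the $j$-th exponential remains, so $e^{-\lambda_jt}|e_i^\top z_j(0)|\leq C\rho h^{1-N}$ at some time, and hence at all later times. The waiting part thus ends with
\begin{equation}\label{e:afterwait}
|z|\leq h^{p-N}.
\end{equation}
If $|z(0)|\leq\rho$, then $|w|\leq4\rho$ throughout. By (E2), each test then lasts at most $\varepsilon$, and the waiting part lasts $O(h)$.

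\emph{(2) Steering blocks.} A steering block has $kN$ slots of nominal length $h$, namely $N$ consecutive slots for each $i$. Slot $(i,l)$ consists of a push in direction $q_i$, a push in direction $-q_i$, and a wait that fills the rest of the slot. Given $u\in\R^{kN}$ with $|u|_\infty\leq h^{2N}$, the two pushes get the durations $u_{il}^+$ and $u_{il}^-$, divided by their respective radii. With exact durations, the block maps $z^0$ to the state with components
\[
e^{-\lambda_jkNh}z_j^0+\sum_{i,l}\lambda_je^{-\lambda_j(kN-(i-1)N-l+1)h}u_{il}q_i+O(|u|^2+\rho),
\]
which depends continuously on $u$. Call the linear term $Vu$. Up to boundedly invertible factors, $V$ consists of $k$ Vandermonde matrices with nodes $e^{\lambda_jh}$. Hence $\|V^{-1}\|=O(h^{1-N})$.

Let $|z^0|,|z^1|\leq h^{3N}$. Reaching $z^1$ is then a fixed point equation $u=\Phi(u)$ with $\Phi$ continuous and $|\Phi(u)|_\infty\leq Ch^{1-N}h^{3N}\leq h^{2N}$. By Brouwer's theorem there is a block that steers $z^0$ to $z^1$. If $|\delta|\leq h$, then by (E2) an execution of this block from $z^0+\delta$ ends at $z_j^1+e^{-\lambda_jkNh}\delta_j+O(\varepsilon)$.

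\emph{(3) Correction steps.} Let $\tau=(kN+1)h$ and $\nu_j=e^{-\lambda_j\tau}$, and define
\[
\kappa_j=\frac{\nu_j^{N-1}}{c_j\prod_{l\neq j}(\nu_j-\nu_l)}=O(h^{1-N}),\qquad\Gamma(t)=\sum_jc_j\kappa_je^{-\lambda_jt}.
\]
The number $\Gamma(t)$ is the divided difference of $\nu\mapsto\nu^{N-1+t/\tau}$ at $\nu_1,\dots,\nu_N$. It therefore equals $\bar\nu^{\,t/\tau}\prod_{l=1}^{N-1}(1+t/(l\tau))$ for some $\bar\nu$ between the smallest and largest $\nu_j$. In particular $\Gamma(0)=1$, $\Gamma>0$ on $[-h,\infty)$, and $c\leq\Gamma\leq C$ on $[-h,h]$.

A correction step for component $i$ is a steering block followed by $\mathsf{test}(e_i,\eta)$ with
\[
\eta=h^{4N}\int_0^\infty\Gamma(t)\,dt\in[ch^{4N+1},Ch^{3N+1}]\subset[\rho,1].
\]
Let $\pi$ be the point of this test, and shift time so that the test starts at $t=-h$. Its nominal trajectory is
\[
z_j^*(t)=\pi+h^{4N}\lambda_j^{-1}\kappa_je^{-\lambda_jt}e_i.
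\]
Along it $e_i^\top w$ decreases and reaches $\eta$ at $t=0$, so the nominal end state is $z^*(0)$. Moreover $|z^*|\leq h^{3N}$ on $[-h,0]$. The block is chosen to steer the nominal end state of the previous step, or $0$ for the first step, to $z^*(-h)$.

Suppose that an execution starts the step with a deviation $\delta$ from the nominal state, where $|\delta|\leq h^{6N}$. During the test, $z_j(t)=z_j^*(t)+e^{-\lambda_jt}\hat\delta_j$ with $\hat\delta_j=\nu_j\delta_j+O(\varepsilon)$, and $e_i^\top w-\eta$ equals
\[
F(t)=-h^{4N}\int_0^t\Gamma(s)\,ds+\sum_jc_je^{-\lambda_jt}e_i^\top\hat\delta_j.
\]
On $[-h,h]$ we have $ch^{4N}\leq-\dot F\leq Ch^{4N}$, and $F$ has a zero there of size $O(h^{-4N}|\hat\delta|)=O(h^2)$. By (E1) and (E2), the test ends at a time $t_1$ within $O(h^{-4N}\varepsilon)$ of this zero. Thus $|t_1|\leq Ch^{-4N}(|\delta|+\varepsilon)$ and $F(t_1)=O(\varepsilon)$. Taylor expansion gives
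\begin{align*}
h^{4N}t_1&=\sum_lc_le_i^\top\hat\delta_l+O\big(h^{-5N}(|\delta|^2+\varepsilon)\big),\\
z_j(t_1)-z_j^*(0)&=\hat\delta_j-h^{4N}t_1\kappa_je_i+O\big(h^{-5N}(|\delta|^2+\varepsilon)\big).
\end{align*}
The step therefore lasts $O(h)$ and leaves the deviation
\begin{equation}\label{e:step}
\delta_j^{\rm new}=\nu_j\delta_j-\kappa_je_i\sum_lc_l\nu_le_i^\top\delta_l+O\big(h^{-6N}(|\delta|^2+\varepsilon)\big).
\end{equation}
The linear part of \eqref{e:step} has norm $O(h^{-N})$ and does not mix the $k$ components. On component $i$ its characteristic polynomial is
\[
\prod_j(s-\nu_j)\,\Big(1+\sum_j\frac{c_j\kappa_j\nu_j}{s-\nu_j}\Big)=s^N,
\]
by the partial fraction expansion of $s^N/\prod_j(s-\nu_j)$. In other words, $\kappa$ is the dead-beat observer gain.

\emph{(4) Assembly.} A \emph{sweep} consists of $N$ consecutive correction steps for each $i=1,\dots,k$. The product of its $kN$ linear parts is zero. Let a sweep start with $|\delta|\leq h^B$. By induction on the steps, all its deviations are at most $Ch^{-kN^2}(|\delta|+h^{-6N}\varepsilon)\leq h^{6N}$, so \eqref{e:step} applies throughout. The final deviation is the sum of the remainders in \eqref{e:step}, each multiplied by at most $kN$ linear parts. It is therefore at most
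\[
Ch^{-3kN^2-6N}(|\delta|^2+\varepsilon)\leq h^{-B}(|\delta|^2+\varepsilon).
\]
The program consists of the waiting part, two sweeps, and a block that steers the last nominal state to $0$. By \eqref{e:afterwait}, the deviation is at most $2h^{2p-2N-B}$ after the first sweep, and at most $5h^{4p-4N-3B}=5h\rho^3$ after the second. The last block adds $O(\varepsilon)$, which proves the lemma.
\end{proof}

\subsection{Realization by a static law}

For $m\geq2$ define
\begin{equation}\label{e:scales}
\rho_m=m^{-2p},\quad r_2=1,\quad r_{m+1}=\frac{\rho_mr_m}8,\quad S_m=2^mr_m,\quad b_m=\frac{S_m}m,\quad\zeta_m=\frac{S_m}{m^2}.
\end{equation}
Level $m$ of the law will run the program of Lemma~\ref{lem:program} with $h=m^{-2}$, at the length scale $r_m$ and the speed $S_m$. Only levels $m\geq m_0$ are used, where $m_0$ is so large that all estimates below hold. We first build a vector field $Y_m$ in an auxiliary variable $\ty\in\R^k\setminus\{0\}$. A prime denotes the derivative in its own time scale.

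\emph{The track.} Put $\sigma=1/(100k(J+1))$ and $\alpha=\sigma/20$. Choose a periodic sequence of unit vectors $\omega_m$ such that every unit vector makes an angle less than $\alpha$ with some $\omega_m$. Start from the field
\begin{equation}\label{e:track}
-\ty/|\ty|+\Omega(|\ty|)\,\ty,
\end{equation}
where $\Omega$ is smooth and skew-symmetric. We require $\Omega$ to vanish outside $(1,2)$ and within $1/(4(J+1))$ of each of $2,R_1,\dots,R_J,1$. We also require the integral curve from $2\omega_m$, called the track, to pass through $R_1\theta_1,\dots,R_J\theta_J$ and $\omega_{m+1}$. This is possible for $k\geq2$, because $SO(k)$ is connected and acts transitively on the sphere. Finitely many fields \eqref{e:track} serve for all $m$.

\emph{The boxes.} Near $R_l\theta_l$ write $\ty=(R_l-s)\theta_l+v$, where $v\perp\theta_l$ has orthonormal coordinates $v_1,\dots,v_{k-1}$. Let $\Delta=2^{-m}$. In the \emph{box} $\{|s|\leq\sigma,\ |v|_\infty\leq\sigma\}$, replace \eqref{e:track} by
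\begin{equation}\label{e:box}
s'=1,\qquad v_i'=-\sat(v_i/\Delta).
\end{equation}
In the rest of the box of twice this size, join the two fields by a smooth convex combination.

\emph{The cores.} Finally, change \eqref{e:box} in the \emph{core} $\{|s|\leq\Delta,\ |v|_\infty\leq6\Delta\}$. All functions used for this are Lipschitz and supported in the core. For a test with threshold $\eta$, put
\[
s'=1-(1-2^{-m}\eta)\chi,
\]
where $0\leq\chi\leq1$, and $\chi=1$ if $s=0$ and $|v|_\infty\leq\Delta$.

A push or a wait needs a long delay in a small region, and the delay must be insensitive to $w$. It is produced by a fast zigzag. For an integer $M\geq0$ specified below, let $s_j=j\Delta^2/(M+1)$, and call $\{|s-s_j|\leq s_1/4\}$ the $j$-th layer, $1\leq j\leq M$. Put
\[
s'=1-2\sum_{j=1}^M\chi_j,\qquad v_1'=\sat\big((a-v_1)/\Delta\big).
\]
Here $|a|\leq3\Delta$, and $a=3(-1)^j\Delta$ in the part of layer $j$ where $|v|_\infty\leq5\Delta$. The function $\chi_j\in[0,1]$ is supported in that same part and vanishes where $(-1)^jv_1\geq\Delta+\Delta^2$. It equals $1$ where $s=s_j$, $|v|_\infty\leq2\Delta$ and $(-1)^jv_1\leq\Delta$.

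This defines $Y_m$. It is locally Lipschitz, and bounded uniformly in $m$. A visit to a core is called \emph{central} if it begins at $s=-\Delta$ with $|v|_\infty\leq\Delta$.

\begin{lem}\label{lem:template}
There is $\epsilon_0>0$ such that, for large $m$, every solution of $\ty'=Y_m(\ty)+d$ with $d$ continuous and $|d|\leq\epsilon_0$ has the following properties.
\begin{enumerate}
\item[(i)] Outside the cores, $|\ty|'\leq-1/4$. Each core is visited at most once.
\item[(ii)] After crossing $|\ty|=2$ with $\angle(\ty,\omega_m)\leq2\alpha$, the solution visits the first core centrally. After leaving core $l<J$, however it entered, it visits core $l+1$ centrally. After leaving core $J$, it crosses $|\ty|=1$ with $\angle(\ty,\omega_{m+1})\leq\alpha$.
\item[(iii)] In the core of a test, the integral of $2^{-m}\eta-\theta_l^\top d$ over any subinterval of a visit is at most $2\Delta$. A central visit that ends contains a time at which $\theta_l^\top d\leq2^{-m}\eta$.
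\item[(iv)] Every visit to the core of a push or a wait ends. A central visit during which $|d|\leq\epsilon$ lasts $2M\Delta\,(1+O(\epsilon+\Delta))+O(\Delta)$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) Both \eqref{e:track} and \eqref{e:box} give $|\ty|'\leq-1/2$, which proves the first claim. In a box, any $|v_i|\geq4\Delta$ is decreasing, and $s'\geq1-\epsilon_0$ where $|s|\geq\Delta$. So a core can be left only through $s=\Delta$. The solution then goes on to $s=\sigma$, where $|v|_\infty\leq\Delta$ and $|\ty|\leq R_l-\sigma/2$. By the first claim it cannot return.

(ii) The flow of \eqref{e:track} acts on directions by rotations, so it preserves the angle to the track. For $d=0$ the solution thus reaches the first doubled box with $|v|\leq2\tan2\alpha\leq\sigma/4$. In a doubled box, outside the core, $s'\geq1/4$ and each $|v_i|$ grows at a rate of at most $|d|$. There are finitely many fields \eqref{e:track}, so for small $\epsilon_0$ Gronwall's inequality shows that the solution reaches $s=-\sigma$ with $|v|_\infty\leq\sigma/3$. From there on, each $|v_i|\geq\Delta$ decreases at a rate of at least $1-\epsilon_0$, while $s'\leq1+\epsilon_0$. The visit to the core is therefore central. A solution that leaves a core leaves its box within $O(\Delta)$ of the track, so the same argument proves the other two claims.

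(iii) In this core $s'\geq2^{-m}\eta-\theta_l^\top d$, and integration gives the first claim. A central visit keeps $|v|_\infty\leq\Delta$. When it first reaches $s=0$, the inequality is an equality and $s'\geq0$.

(iv) Outside the layers and on their boundaries, $s'\geq1-\epsilon_0$. In layer $j$ put $u=(-1)^jv_1$. Once $|v|_\infty\leq5\Delta$, we have $|u'-1|\leq|d|$ whenever $u\leq2\Delta$. Once $u\geq\Delta+\Delta^2$, we have $s'\geq1-\epsilon_0$, and the layer is left within the time $\Delta^2$. Hence every visit ends.

In a central visit $|v_i|\leq\Delta$ for $i\geq2$, and the first layer is entered with $|v_1|\leq\Delta+O(\Delta^2)$. While $|v|_\infty\leq2\Delta$ and $u\leq\Delta$, the plane $s=s_j$ cannot be crossed forwards, because $s'<0$ there. By induction on $j$, layer $j$ is left with $u=\Delta+O(\Delta^2)$, and layer $j+1$ is entered $O(\Delta^2)$ later with $(-1)^{j+1}v_1=-\Delta+O(\Delta^2)$. Successive exits are thus $2\Delta(1+O(\epsilon+\Delta))$ apart. The rest of the visit takes $O(\Delta)$.
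\end{proof}

It remains to move the waits and tests close to the origin and to join the levels. Fix a smooth function $\psi:\R^k\setminus\{0\}\to[0,1]$ that is constant along rays, equals $1$ near each $\pm e_i$, and equals $0$ near each $\pm q_i$. On the annulus $\calA_m=\{4r_{m+1}\leq|y|\leq2r_m\}$ introduce $\ty$ by
\[
y=r_m\mu\,\ty,\qquad\mu=\rho_m^{\psi(y)}.
\]
The Jacobian of $\ty\mapsto y$ is $r_m\mu E$, where $E=I+(\log\rho_m)\,\ty\,\nabla\psi(\ty)^\top$. Since $\nabla\psi(\ty)^\top\ty=0$, we have $E\ty=\ty$, $E^{-1}=2I-E$ and $\|E^{\pm1}\|\leq C\log m$. Define
\[
\phi(y)=S_mE\,Y_m(\ty)\qquad\text{on }\calA_m.
\]
The first equation of \eqref{e:normal} then becomes
\begin{equation}\label{e:conj}
\dot{\ty}=2^m\mu^{-1}\big(Y_m(\ty)+d\big),\qquad d=E^{-1}w/S_m.
\end{equation}
In core $l$ the factor $\mu$ is constant, $E=I$, and $y/r_m=\pi_l+O(2^{-m})$. For a push or wait of duration $T$ we take $M=\lfloor2^mT/(2\mu\Delta)\rfloor$.

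The \emph{shell} $\calT_m=\{1\leq|\ty|\leq2\}$ lies in $\{8r_{m+1}\leq|y|\leq2r_m\}$. On the rest of $\calA_m$, and near the boundary of $\calT_m$, we have $\phi(y)=-S_my/|y|$.

On the annulus $\calB_m=\{2r_m\leq|y|\leq4r_m\}$, let $\phi$ point radially inwards. Its norm is $S_m$, $b_m$ and $S_{m-1}$ at the radii $2r_m$, $3r_m$ and $4r_m$, respectively, and is affine in $|y|$ in between. The slow sphere $|y|=3r_m$ will hold solutions back until $w$ is small enough for level $m$. For $|y|\geq4r_{m_0}$, continue $\phi$ as a nonvanishing, radially inward, Lipschitz field that equals $-\gamma_0y$ for $|y|\geq5r_{m_0}$, where $\gamma_0>0$ is given. Finally, put $\phi(0)=0$.

We say that a solution of \eqref{e:normal} is \emph{admitted at level} $m\geq m_0$ if at some time
\begin{equation}\label{e:admit}
y\in\calA_m,\qquad|\ty|=2,\qquad\angle(y,\omega_m)\leq2\alpha,\qquad|z|\leq S_m/(2\sqrt m).
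\end{equation}
We also put $\vartheta_m=m^{2p+1}2^{-m}$ and
\[
\calR_m=\{(y,z)\mid|y|\leq2r_m,\ |z|\leq\zeta_{m+1}\}.
\]

\begin{lem}\label{lem:pass}
Suppose that $|y|\leq2r_m$ and $|z|\leq S_m/(2\sqrt m)$ at some time. From then on these bounds persist, and the following hold.
\begin{enumerate}
\item[(i)] The solution reaches $|y|\leq4r_{m+1}$ in finite time and stays there. Before that, it spends at most the time $\vartheta_m$ outside the cores of $\calT_m$. It crosses the boundary of $\calT_m$ only in the direction of decreasing $|\ty|$.
\item[(ii)] If it visits a core of $\calT_m$, it leaves $\calT_m$ with $\angle(y,\omega_{m+1})\leq\alpha$.
\item[(iii)] If it starts in $\calR_m$, then it stays in $\calR_m$, and (i) holds with $2r_{m+1}$ in place of $4r_{m+1}$. If it also visits a core of $\calT_m$, then it is admitted at level $m+1$, at most $2\vartheta_m$ after leaving the last core.
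\end{enumerate}
\end{lem}

\begin{proof}
For $2r_m\leq Z<S_m/2$, the set $\{|y|\leq2r_m,\ |z|\leq Z\}$ is forward invariant, because $|w|\leq2Z<S_m$ there. This gives the persistence of the bounds and the invariance of $\calR_m$. In \eqref{e:conj} we have $|d|\leq Cm^{-1/2}\log m\leq\epsilon_0$, so Lemma~\ref{lem:template} applies.

The solution cannot stay in the core of a test forever. Otherwise each $z_j$ would approach this convex set, whose diameter is $O(2^{-m}r_m)$. Eventually $|d|\leq C4^{-m}<2^{-m}\eta/2$, contrary to Lemma~\ref{lem:template}(iii).

On $\calA_m$ we have $|\ty|\leq2/\rho_m$. Outside the cores $|\ty|$ decreases at a rate of at least $2^m/4$, and in each core it changes by $O(\Delta)$. The time spent in $\calA_m$ outside the cores is thus $O(m^{2p}2^{-m})$. The sphere $|y|=4r_{m+1}$ cannot be crossed outwards, since $|w|<S_m$. This proves (i), and (ii) follows from Lemma~\ref{lem:template}(ii).

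For (iii), note that $|w|\leq2\zeta_{m+1}=2b_{m+1}/(m+1)$ in $\calR_m$. Between $\calT_m$ and $\calT_{m+1}$ the field $\phi$ is radial, with norm $S_m$ where $|y|\geq4r_{m+1}$ and at least $b_{m+1}$ elsewhere. So $|y|$ decreases there, and this region is crossed in time $O(m2^{-m})$. The direction of $y$ turns at a rate of at most $|w|/|y|$, and hence in total by at most
\[
\frac{2\zeta_{m+1}}{b_{m+1}-2\zeta_{m+1}}\log\frac{r_m}{r_{m+2}}=O\Big(\frac{\log m}m\Big)\leq\alpha.
\]
Together with (ii), this gives \eqref{e:admit} at level $m+1$.
\end{proof}

\begin{lem}\label{lem:admit}
A solution that is admitted at some level reaches $(y,z)=0$ in finite time.
\end{lem}

\begin{proof}
Let it be admitted at level $m$, and measure $y,z,w$ in units of $r_m$. By Lemmas~\ref{lem:template} and~\ref{lem:pass}, it visits all cores of $\calT_m$ centrally and in order, and leaves each of them. Let $\bar y=\pi_l$ from the exit from core $l-1$ (from admission, if $l=1$) to the exit from core $l$. Let $\bar z,\bar w$ be the response of the filters to $\bar y$, with the same initial value as $z$.

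In the cores $|y-\bar y|=O(2^{-m})$. The remaining times have total length $O(2^{-m})$, and there $|y-\bar y|\leq4$. As the filters are stable, $|z-\bar z|=O(2^{-m})$ throughout, and $|w-\bar w|=O(2^{-m})$ in the cores.

We claim that $(\bar y,\bar z)$ is an execution. In the cores $d=2^{-m}w$ and $|d|\leq m^{-1/2}$, and $2^{-m}$ is negligible compared with every power of $\varepsilon=\rho_m^4$. So (E1) follows from Lemma~\ref{lem:template}(iii), (iv) and the choice of $M$. If $|\bar z|\leq1$ at the start of an instruction, then $|w|\leq4$ during it, and $|d|=O(2^{-m})$ in its core. A push or a wait then lasts $T+O(2^{-m})$. In the core of a test, Lemma~\ref{lem:template}(iii) and \eqref{e:conj} give $\int(\eta-\theta_l^\top w)\,dt\leq2\mu\Delta\leq 2^{1-m}$ over every subinterval. A violation of (E2) would make one such integral at least $\varepsilon^2/4$. This proves the claim.

We return to the original units. By Lemma~\ref{lem:program}, the last core is left with $|z|\leq2\rho_m^3r_m$, so the solution is then in $\calR_m$. By Lemma~\ref{lem:pass}(iii), it is admitted at level $m+1$ at most $2\vartheta_m$ later, with
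\[
|z|\leq3\rho_m^3r_m\leq\rho_{m+1}r_{m+1}.
\]
By induction it is admitted at every level $j>m$ with $|z|\leq\rho_jr_j$. By the last statement of Lemma~\ref{lem:program}, the admissions at levels $j$ and $j+1$ are at most $Cj^{-2}$ apart. The admission times thus have a finite limit, at which $(y,z)=0$.
\end{proof}

\subsection{Finite-time consensus}

It remains to treat the solutions that are never admitted. The point of the next proof is that such a solution, if it does not reach the origin, cannot be affected significantly by the programs. Its output $w$ then has a limiting direction, and that direction leads it into the track at some level.

\begin{thm}\label{th:sof}
Let $k\geq2$ and $N\geq1$, let $c_j,\gamma_0>0$, and let $\lambda_1,\dots,\lambda_N>0$ be distinct. Then there is a continuous map $\phi:\R^k\to\R^k$ such that the origin of \eqref{e:normal} is Lyapunov stable and every solution reaches it in finite time. The map $\phi$ is locally Lipschitz away from $0$, equals $-\gamma_0y$ outside any prescribed ball around $0$, and satisfies $|\phi(y)|=O(|y|^\beta)$ as $y\to0$ for every $\beta<1$.
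\end{thm}

\begin{proof}
Take the map $\phi$ constructed above, with $m_0$ so large that the prescribed ball contains $\{|y|\leq5r_{m_0}\}$. On $\calA_m\cup\calB_m$ we have $|\phi(y)|\leq m^C2^m|y|$ and $\log(1/|y|)\geq cm\log m$. This gives the growth bound and continuity at $0$. The dynamical claims are proved in three parts.

\emph{(1) Stability and convergence.} Where $\phi$ is radial,
\begin{equation}\label{e:radial}
\tfrac d{dt}|y|\leq-|\phi(y)|+|z|-|y|.
\end{equation}
So the set $\{|y|\leq R,\ |z|\leq R\}$ is forward invariant for $R=2r_m$, $m\geq m_0$, and for all $R\geq2r_{m_0}$. Hence solutions exist for all $t\geq0$, the origin is stable, and a solution that reaches it stays there.

Let $R=\limsup|y(t)|$, so that $\limsup|z(t)|\leq R$. Suppose that $R\geq2r_{m_0}$. For large $t$, the right side of \eqref{e:radial} is then below a negative constant whenever $|y|$ is close to $R$, which contradicts the definition of $R$. Thus eventually $|y|\leq2r_{m_0}$. If eventually $|y|\leq2r_m$, the solution enters $\calR_m$, because $\zeta_{m+1}>2r_m$. By Lemma~\ref{lem:pass}(iii), eventually $|y|\leq2r_{m+1}$. So every solution enters each of the nested sets $\calR_m$ and converges to $0$.

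Suppose now that some solution never reaches the origin. Its first entrance times $t_m$ into $\calR_m$ tend to infinity, and by Lemma~\ref{lem:admit} it is never admitted. We derive a contradiction. From here on, constants may depend on this solution.

\emph{(2) The direction of $w$ converges.} By Lemma~\ref{lem:pass}(iii), the solution visits no core of $\calT_m$ after $t_m$. Hence
\begin{equation}\label{e:quick}
|y(t)|\leq2r_{m+1}\qquad\text{for }t\geq t_m+\vartheta_m.
\end{equation}
Consequently $t_{m+1}>t_m+\vartheta_m$ implies $|z(t_{m+1})|=\zeta_{m+2}$. Since $\sum\vartheta_m<\infty$, this occurs for arbitrarily large $m$. Conversely, let $|z(t_m)|=\zeta_{m+1}$. As $|\dot z|\leq C\zeta_{m+1}$ in $\calR_m$, we get
\begin{equation}\label{e:slow}
|z|\geq\zeta_{m+1}/2>\zeta_{m+2}\qquad\text{on }[t_m,t_m+\vartheta_m],
\end{equation}
and so $t_{m+1}>t_m+\vartheta_m$. By induction, \eqref{e:slow} holds for all large $m$. With \eqref{e:quick} it gives
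\begin{equation}\label{e:range}
\zeta_{m+2}\leq|z|\leq\zeta_{m+1},\qquad|y|\leq2r_m\leq m^C2^{-m}|z|\qquad\text{on }[t_m,t_{m+1}].
\end{equation}
On this interval $|z|$ decays exponentially at a rate of at least $\min_j\lambda_j/2$, so $t_{m+1}-t_m\leq C\log m$. Therefore $|y|/|z|$ tends to zero and is integrable at infinity.

Regard $z$ and $(\lambda_jy)_j$ as columns in $\R^{kN}$. Then $\dot z=(D+\Xi(t))z$, where $D=-\diag(\lambda_j)\otimes I_k$ and $\Xi=(\lambda_jy)_j\,z^\top/(z^\top z)$ is integrable. Apply Lemma~\ref{lem:lev}. Since the $\lambda_j$ are distinct, exactly one block $z^\infty_j$ is nonzero. For large $t$ we obtain
\begin{equation}\label{e:asym}
w(t)=e^{-\lambda_jt}\big(c_jz_j^\infty+o(1)\big),\qquad|z(t)|\leq C|w(t)|.
\end{equation}

\emph{(3) The solution is admitted.} There are arbitrarily large $m$ with $\angle(z_j^\infty,\omega_m)<\alpha$. Take such an $m$, and let $t'$ be the last time at which $|w|=\sqrt m\,S_m$. By \eqref{e:asym}, for large $m$ we have $\angle(w,\omega_m)\leq\alpha$ on $[t',\infty)$, and $|w|\geq c\sqrt m\,S_m$ on $[t',t'+1]$. Moreover $|z(t')|\leq C\sqrt m\,S_m<\zeta_{m-1}/2$. By \eqref{e:slow} and \eqref{e:range}, this forces $t'>t_{m-2}+\vartheta_{m-2}$. So $|y(t')|\leq2r_{m-1}$ by \eqref{e:quick}, and Lemma~\ref{lem:pass} applies at level $m-1$ from the time $t'$ on.

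Let $\Psi(y)=|y|\cos2\alpha-\omega_m^\top y$, so that $\calK=\{\Psi\leq0\}$ is the cone of half-angle $2\alpha$ around $\omega_m$. For $t\geq t'$ and $y\neq0$,
\begin{equation}\label{e:cone}
\dot\Psi\leq\nabla\Psi^\top\phi-(\cos\alpha-\cos2\alpha)|w|.
\end{equation}
Where $\phi$ is radial, $\nabla\Psi^\top\phi=-|\phi|\Psi/|y|$. We claim that at some time after $t'$ the point $y$ lies in $\calK$, between $\calT_{m-1}$ and $\calT_m$, and satisfies $|y|>3r_m$.

If the solution visits a core of $\calT_{m-1}$ at or after $t'$, the claim follows from Lemma~\ref{lem:pass}(ii). Otherwise $|y|\leq4r_m$ from the time $t'+\vartheta_{m-1}$ on. The field $\phi$ is radial for $3r_m\leq|y|\leq4r_m$. For $|y|\leq3r_m$ we have $|\phi|\leq CS_m\log m$, which is negligible compared with $|w|$ on $[t',t'+1]$. So \eqref{e:cone} gives $\dot\Psi\leq-cS_m$ on $[t'+\vartheta_{m-1},t'+1]$ whenever $\Psi>0$. Since $r_m/S_m=2^{-m}$, it follows that $y\in\calK$ on $[t'+1/2,t'+1]$. On this interval $\omega_m^\top\dot y\geq S_m$ whenever $|y|\leq3r_m$, so $y$ cannot stay in that ball throughout. The claim is proved.

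From then on $y$ cannot return to $\calT_{m-1}$, and by \eqref{e:cone} it stays in $\calK$ until it reaches the outer boundary of $\calT_m$. It does reach it, since $y\to0$. On the way it first meets the sphere $|y|=3r_m$ at a time when
\[
0\geq\tfrac d{dt}|y|\geq-b_m+|w|\cos3\alpha.
\]
By \eqref{e:asym}, $|z|\leq Cb_m\leq S_m/(2\sqrt m)$ at all later times. Hence \eqref{e:admit} holds on arrival at $\calT_m$, which is the desired contradiction.
\end{proof}

We can now answer the question of Section~\ref{s:problem}.

\begin{thm}\label{th:main}
Consider \eqref{e:sys} on a connected undirected graph under Assumption~\ref{ass}.
\begin{enumerate}
\item[(i)] Let $k\geq2$. The free laws can be chosen so that finite-time consensus is achieved if and only if there is no hidden mode for $\calI_d$, that is, $\calI_c=\varnothing$ or $(GL_{cc},GL_{cd})$ is controllable.
\item[(ii)] If $k\geq2$ and there is no hidden mode, this can be done with $\calC$ Lyapunov stable and with $f_i(y)=g_iy$, $g_i>0$, for all $i\neq1$. The law $f_1$ can be taken continuous, locally Lipschitz away from $0$, of order $O(|y|^\beta)$ at $0$ for every $\beta<1$, and equal to $g_1y$ outside a ball around $0$, where $g_1>0$ and the ball are arbitrary.
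\item[(iii)] Let $n\geq3$ and $\calI_d=\{1\}$. If $k=1$, or if $f_1$ is direction preserving, then finite-time consensus is not achieved.
\end{enumerate}
\end{thm}

\begin{proof}
\emph{Sufficiency in (i), and (ii).} By Lemmas~\ref{lem:single} and~\ref{lem:normal}, we may choose linear laws for all $i\neq1$ so that the differences of the states obey \eqref{e:normal}. Put $\gamma_0=\gamma+d_1g_1$. If $n\geq3$, take $\phi$ from Theorem~\ref{th:sof}. If $n=2$, then \eqref{e:normal} reads $\dot y=\phi(y)$, and it suffices to join $-y\log^2|y|$ near $0$ to $-\gamma_0y$ by a nonvanishing, radially inward, Lipschitz field. In both cases $f_1(y)=-(\phi(y)+\gamma y)/d_1$ has the stated properties. Every solution reaches $\calC$ in finite time and stays there. It is constant from then on, because $f_i(0)=0$ for all $i$.

\emph{Necessity in (i), and (iii).} These are the two cases of Proposition~\ref{prop:neg}.
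\end{proof}

If all laws are locally Lipschitz, backward uniqueness excludes finite-time consensus, as observed in \cite{Wei}. Taking $\calI_c=\varnothing$ therefore gives the following.

\begin{cor}
For $k\geq2$ and every connected undirected graph with $n\geq 2$, the least number of laws that are not locally Lipschitz in a protocol \eqref{e:sys} achieving finite-time consensus is one. This law can be placed at any agent.
\end{cor}

\begin{rem}\label{rem:limits}
The law $f_1$ depends on the exact numbers $c_j,\lambda_j$, and no robustness to noise or model errors is claimed. The convergence is finite-time in the sense of \cite{Wei}, but the settling time of this law is unbounded near $\calC$. Indeed, a solution of \eqref{e:normal} with $y(0)=0$ and $|z(0)|=S_m/4$ keeps $|y|\leq2r_m$. Hence $|z(t)|\geq e^{-t\max_j\lambda_j}S_m/4-2r_m$, and the settling time is at least $cm$.
\end{rem}

\begin{exmp}
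The example in \cite{Wei} has five agents in $\R^2$ and the edges $\{1,2\}$, $\{2,3\}$, $\{2,4\}$, $\{3,4\}$, $\{4,5\}$, with unit weights. With signum laws at agents $1,2,3$ and identity laws at agents $4,5$, it does not achieve finite-time consensus.

Let instead all of the agents $2,\dots,5$ use the identity law. A hidden mode for $\{1\}$ is an eigenvector $L\xi=\theta\xi$ with $\xi_1=0$. The first two rows give $\xi_2=0$ and $\xi_4=-\xi_3$. If $\xi_3=0$, the fourth row gives $\xi=0$. Otherwise the third row gives $\theta=3$, the fourth gives $\xi_5=\xi_4$, and the fifth gives $-2\xi_5=\xi_4$, which is impossible. By Theorem~\ref{th:main}, changing the law of agent $1$ on an arbitrarily small ball yields finite-time consensus.

If agent $3$ is the only free agent and the others use the identity law, then no law succeeds. The eigenvectors of $L$ that are odd under the reflection of the graph are hidden modes.
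\end{exmp}

\section{Conclusion}\label{s:concl}

We have studied how much non-Lipschitz feedback is needed for finite-time consensus with memoryless, time-invariant laws on connected undirected graphs. For agents of dimension at least two, one continuous non-Lipschitz law is enough, and prescribed linear agents are an obstruction only when they are not controllable from the others. With three or more agents, a single scalar or direction-preserving law is never enough among linear agents. Two questions are left open: whether one such law can also give a settling time that is bounded on bounded sets, and how many non-Lipschitz laws of arbitrary form are needed for scalar agents.

\end{document}
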